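\documentclass[final,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{One-sided asymptotically mean stationary channels: counterexamples,
and short proofs under input memory conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Simon states that one-sided stationary, quasi-stationary,
recurrent asymptotically mean stationary (R-AMS) and asymptotically mean
stationary (AMS) channels form an increasing chain of classes, each closed
under cascading. As stated, the theorem is false. Examples with finite
alphabets show that the last inclusion fails and that none of the last three
classes is closed under cascading. A corrected theorem is given a short
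proof. Among channels with fading input memory, the chain of inclusions holds
and cascades of AMS channels are AMS. Among channels with no input memory,
the whole theorem holds, and the same proof covers all two-sided channels.
Without any memory condition, an R-AMS channel with a countable input
alphabet becomes AMS after a change on a set that is null for every
stationary source. This can fail for an uncountable alphabet.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Coding theorems need the ergodic theorem to hold for the joint input and
output of a channel. For bounded measurements, it holds exactly when this
joint process is asymptotically mean stationary (AMS). One therefore wants to
know which channels preserve that property, and whether they still do when
connected in series.

For processes indexed by $\mathbb{N}$, the main theorem of Simon
\cite[Propositions 3, 8, 9, 11 and 12]{Simon} states the inclusions of
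channel classes
\begin{equation}\label{chain}
\text{stationary}\subset\text{quasi-stationary}\subset
\text{R-AMS}\subset\text{AMS},
\end{equation}
where R-AMS means recurrent and AMS, and the closure of each class under
cascading. The aim of this work was a simpler proof of that theorem. At full
strength there can be none, because four of its seven assertions are false.
The first two inclusions and the closure of the stationary class are correct
(Propositions \ref{inclusions} and \ref{cascadeS}). But a stationary channel
need not be AMS (Proposition \ref{notAMS}), and none of the other three
classes is closed under cascading (Propositions \ref{notR} and
\ref{notcascade}). These counterexamples use finite alphabets and the
definitions of \cite{Simon}.

What is proved here instead is a corrected theorem. Say that a channel has
\emph{fading input memory} if the first $n$ input letters have an effect on
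the law of the output from time $n+j$ on that tends to $0$ as $j\to\infty$,
uniformly in $n$ and in the input. Say that it has \emph{no input memory} if
there is no effect even for $j=0$ (Definition \ref{memory}).
\begin{itemize}
\item Among channels with fading input memory, (\ref{chain}) holds and the
AMS class is closed under cascading. Among channels with no input memory, all
seven assertions hold. The same proof gives all seven for arbitrary two-sided
channels (Corollary \ref{main}).
\item An arbitrary channel is AMS if and only if it is AMS on the sources
that are stationary from some time on (Proposition \ref{eventually}).
\item For countable input alphabets, (\ref{chain}) holds with no memory
condition if the channel may be changed on a set that is null for every
stationary source (Proposition \ref{version}). Countability cannot be dropped
(Proposition \ref{noversion}).
\end{itemize}
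The proof of the first item rests on one device, used twice: overwrite the
beginning of the input by a fixed word. It needs no tail $\sigma$-fields, no
quasi-stationary means of channels and no result of \cite{Simon}.

Section \ref{related} discusses earlier work. Sections \ref{models} to
\ref{channels} contain the definitions and one lemma on sources. Section
\ref{classification} settles which inclusions in (\ref{chain}) are true, and
Section \ref{ams} repairs the last one. Section \ref{cascades} treats
cascades.

\section{Related works}\label{related}

The basic theory of AMS measures is due to Gray and Kieffer \cite{GK}. Lemma
\ref{basic} collects known facts from \cite{GK} and \cite{Gray09}, with
proofs. The use of the Lebesgue decompositions of all the shifts of a source,
in Proposition \ref{eventually}, also comes from \cite{GK}.

Fontana, Gray and Kieffer \cite{FGK} showed that for two-sided channels the
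AMS property can be tested on stationary sources and is preserved by
cascades. The two-sided case of Corollary \ref{main} is thus their result.
The observation (\ref{dom}) is also theirs. Gray \cite{Gray11} shows that
channels commuting with the shift at every input are AMS and are closed under
cascading.

The closest work is \cite{Simon}, cited here with the numbering of its arXiv
version. Proposition \ref{inclusions} and its argument are found there. The
faulty steps of \cite{Simon} are located after Propositions \ref{notAMS} and
\ref{notcascade}. Its results on ergodicity and on quasi-stationary means are
not examined.

Fading input memory is a one-sided form of the classical condition of being
asymptotically input memoryless; see \cite{Gray11}, and
\cite{Pfaffelhuber,KW} for early conditions of this kind. Cascades of such
channels are studied in \cite{MJ}. The joint law in Lemma \ref{key} and in
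Proposition \ref{notcascade} is the relatively independent joining of ergodic
theory (see \cite{Rue}), formed here over a one-sided process. I know of no
earlier source for the counterexamples, or for Propositions
\ref{eventually}, \ref{fading}, \ref{version} and \ref{cascade} in the
one-sided case.

\section{Sources and Channels}\label{models}

Alphabets $A,B,C$ are standard Borel spaces, so regular conditional
distributions exist. Sequences are indexed by $\mathcal{I}=\mathbb{N}$. The
results marked $(*)$ and their proofs are also valid for
$\mathcal{I}=\mathbb{Z}$. On every sequence space the left shift is written
$T$. The image of a measure $m$ under $T^k$ is $mT^{-k}$, and its restriction
to an event $E$ is $m|_E$. The shift has a measurable right inverse $s$: take
$sx=ax$ for a fixed letter $a$ if $\mathcal{I}=\mathbb{N}$, and $s=T^{-1}$ if
$\mathcal{I}=\mathbb{Z}$. Thus, on one-sided sequences, $s^nT^n$ overwrites
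the first $n$ letters by $a$.

\begin{definition}
A source is a probability $\mu$ on $A^{\mathcal I}$. A channel $[A,\nu,B]$ is
a probability kernel from $A^{\mathcal I}$ to $B^{\mathcal I}$. Their hookup
is $\mu\nu(dx,dy)=\mu(dx)\nu(x,dy)$. The cascade of $[A,\nu,B]$ and
$[B,\nu',C]$ is the channel $\nu\nu'(x,H)=\int\nu'(y,H)\,\nu(x,dy)$.
\end{definition}

A density of $\mu$ with respect to $\eta$ is also a density of $\mu\nu$ with
respect to $\eta\nu$. Hence
\begin{equation}\label{dom}
\mu\ll\eta\quad\Longrightarrow\quad\mu\nu\ll\eta\nu .
\end{equation}

For a finite word $w$, write $wE=\{wu:u\in E\}$, and let $w\eta$ be the law
of $wu$ when $u$ has law $\eta$. Since $wE\subset T^{-|w|}E$, every finite
measure $\mu$ on $A^{\mathbb N}$, with $A$ countable, satisfies
\begin{equation}\label{prefix}
\mu\le\sum_{|w|=k}w(\mu T^{-k}).
\end{equation}

\section{Stability Properties of Sources}\label{sources}

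\begin{definition}
A source $m$ is stationary if $mT^{-1}=m$, and eventually stationary if some
$mT^{-k}$ is stationary. It is recurrent if
$m(F\setminus\bigcup_{k\ge1}T^{-k}F)=0$ for every event $F$. It is AMS if
\[
\overline m(F)=\lim_{n\to\infty}\frac1n\sum_{k<n}m(T^{-k}F)
\]
exists for every event $F$. It is R-AMS if it is recurrent and AMS.
\end{definition}

A setwise limit of probabilities is a probability (Vitali--Hahn--Saks), so
$\overline m$ is a stationary source. It agrees with $m$ on invariant events,
that is, on events with $T^{-1}F=F$. Eventually stationary sources are AMS.

Let $D_F$ be the invariant event on which the averages
$\frac1n\sum_{k<n}1_F\circ T^k$ do not converge. By Birkhoff's ergodic
theorem, $D_F$ is null for every stationary source. By Poincar\'e's theorem,
stationary sources are recurrent.

\begin{lemma}[$*$]\label{basic}
Let $m$ be a source.
\begin{enumerate}
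\item[(a)] $m$ is AMS if and only if $m(D_F)=0$ for every event $F$.
\item[(b)] If $m$ is AMS and $\overline m(F)=0$, then $m$-almost every
forward orbit is in $F$ at only finitely many times.
\item[(c)] $m$ is R-AMS if and only if it is dominated by a stationary
source. In that case $m\ll\overline m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $m$ is AMS, then $m(D_F)=\overline m(D_F)=0$. The converse is bounded
convergence.

(b) The event $\limsup_kT^{-k}F$ is invariant and $\overline m$-null.

(c) Recurrence and the condition in (a) only ask that certain sets be null,
so both pass from a stationary source to any source it dominates. Conversely,
let $m$ be R-AMS and $\overline m(F)=0$. For $j\ge1$, let $F_j$ be the set of
points of $F$ whose forward orbit is in $F$ at exactly $j$ times. No point of
$F_j$ returns to $F_j$, so $m(F_j)=0$. With (b), this gives $m(F)=0$.
\end{proof}

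In view of (a), call any finite measure AMS if it vanishes on every $D_F$.
This property passes to finite sums and to dominated measures. It holds for
$m$ as soon as it holds for some $mT^{-k}$.

\section{Stability Properties of Channels}\label{channels}

The four classes are those of \cite[Definitions 10, 11, 14 and 15]{Simon}.

\begin{definition}
A channel $\nu$ is
\begin{itemize}
\item stationary if $\nu(x,T^{-1}G)=\nu(Tx,G)$ for $\eta$-a.e.\ $x$, for
every event $G$ and every stationary source $\eta$;
\item quasi-stationary if $\eta\nu$ is stationary whenever $\eta$ is;
\item R-AMS if $\mu\nu$ is R-AMS whenever $\mu$ is;
\item AMS if $\mu\nu$ is AMS whenever $\mu$ is.
\end{itemize}
A version of $\nu$ is a channel that agrees with $\nu$ almost everywhere for
every stationary source.
\end{definition}

\begin{definition}\label{memory}
For $j\ge0$ let
\[
\eps_j(\nu)=\sup\big|\nu(x,T^{-(n+j)}G)-\nu(x',T^{-(n+j)}G)\big|,
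\]
where the supremum is over all $n\ge0$, all events $G$ and all $x,x'$ with
$T^nx=T^nx'$. A one-sided channel has fading input memory if
$\eps_j(\nu)\to0$, and no input memory if $\eps_0(\nu)=0$.
\end{definition}

The sequence $\eps_j(\nu)$ is nonincreasing. Channels with finite input
memory, such as block codes, have $\eps_j=0$ for large $j$. If
$\nu(x,T^{-1}G)=\nu(Tx,G)$ for \emph{every} $x$ and $G$, then
$\eps_0(\nu)=0$. Every two-sided channel has $\eps_0=0$, for the trivial
reason that $T^nx=T^nx'$ forces $x=x'$.

\section{Classification of channels}\label{classification}

The first two inclusions in (\ref{chain}) are true, and the third is false.

\begin{proposition}[$*$]\label{inclusions}
A stationary channel is quasi-stationary. If $\eta\nu$ is R-AMS for every
stationary $\eta$, then $\nu$ is R-AMS. In particular, a quasi-stationary
channel is R-AMS.
\end{proposition}

\begin{proof}
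If $\nu$ and $\eta$ are stationary, then
\[
\eta\nu(T^{-1}(F\times G))=\int1_F(Tx)\,\nu(Tx,G)\,\eta(dx)
=\eta\nu(F\times G),
\]
and rectangles determine a probability. For the second claim, let $\mu$ be
R-AMS. By Lemma \ref{basic}(c) and (\ref{dom}), $\mu\nu\ll\overline\mu\nu$,
and $\overline\mu\nu$ is dominated by a stationary source. So $\mu\nu$ is
R-AMS.
\end{proof}

It follows that each of the first three classes contains all versions of its
members. The AMS class does not.

\begin{proposition}\label{notAMS}
There is a deterministic binary channel that is stationary, hence
quasi-stationary and R-AMS, but not AMS.
\end{proposition}

\begin{proof}
Let $x^*=1000\ldots$, and let $y^*$ be a binary sequence in which the
frequency of ones has no limit. The channel sends $x^*$ to $y^*$ and every
other input to $000\ldots$. The orbit of $x^*$ never returns to $x^*$. So
$\{x^*\}$ and $T^{-1}\{x^*\}$ are null for every stationary source, and the
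channel is stationary. The source $\delta_{x^*}$ is eventually stationary,
but its hookup $\delta_{(x^*,y^*)}$ is not AMS.
\end{proof}

This contradicts items 2 and 3 of \cite[Proposition 3]{Simon} and the
implication $(3)\Rightarrow(1)$ of \cite[Proposition 6]{Simon}. Their proofs
restrict a channel to the tail $\sigma$-fields by \cite[Lemma 2]{Simon},
which treats $x\mapsto\nu(x,G)$ as tail measurable whenever $G$ is a tail
event. In the example, let $G$ be the set of sequences with no limiting
frequency of ones. Then $\nu(\cdot,G)$ is the indicator of $\{x^*\}$, which
is not a tail event.

\section{One-sided AMS channels}\label{ams}

Stationary sources do not suffice to test the AMS property, but eventually
stationary sources do. This gives two repairs of the last inclusion in
(\ref{chain}): one by a memory condition, and one by a change of version.

\begin{proposition}[$*$]\label{eventually}
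A channel $\nu$ is AMS if and only if $\mu\nu$ is AMS for every eventually
stationary source $\mu$.
\end{proposition}

\begin{proof}
Necessity is clear. For sufficiency, let $\mu$ be any AMS source. Choose one
$\overline\mu$-null event $N$ that carries the singular parts, with respect
to $\overline\mu$, of all the $\mu T^{-k}$. The Ces\`aro means of
$\mu(T^{-k}N)$ tend to $\overline\mu(N)=0$, so $\inf_k\mu(T^{-k}N)=0$.

Fix $k$ and write $x=wu$ with $|w|=k$. Disintegrate $\mu$, and define $\mu_k$
by changing the law of $u$:
\[
\mu(dw,du)=\kappa(u,dw)\,(\mu T^{-k})(du),\qquad
\mu_k(dw,du)=\kappa(u,dw)\,\overline\mu(du).
\]
(If $\mathcal I=\mathbb Z$, take $\mu_k=\overline\mu$.) Then
$\mu_kT^{-k}=\overline\mu$, so $\mu_k\nu$ is AMS by hypothesis. The
restriction of $\mu$ to the complement of $T^{-k}N$ is dominated by $\mu_k$.
By (\ref{dom}) and Lemma \ref{basic}(a), $\mu\nu(D_O)\le\mu(T^{-k}N)$ for
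every event $O$. Taking the infimum over $k$ shows that $\mu\nu$ is AMS.
\end{proof}

\begin{proposition}[$*$]\label{fading}
Suppose that $\eps_j(\nu)\to0$ and that $\eta\nu$ is AMS for every stationary
$\eta$. Then $\nu$ is AMS. In particular, an R-AMS channel with fading input
memory is AMS.
\end{proposition}

\begin{proof}
Let $\mu T^{-k}=\eta$ be stationary. Fix an event $O$ and put
\[
\varphi_j(x)=\nu\big(x,\{y:(T^{k+j}x,T^{k+j}y)\in O\}\big).
\]
Then $|\varphi_j(x)-\varphi_j(s^kT^kx)|\le\eps_j(\nu)$, and $s^kT^kx$ has the
same law under $\mu$ as under $\eta$. Integrating,
\[
\big|\mu\nu(T^{-(k+j)}O)-\eta\nu(T^{-(k+j)}O)\big|\le2\eps_j(\nu)
\longrightarrow0 .
\]
Since $\eta\nu$ is AMS, so is $\mu\nu$. Apply Proposition \ref{eventually}.
\end{proof}

The rest of this section is not needed for Corollary \ref{main}.

\begin{proposition}\label{version}
Let $[A,\nu,B]$ be a channel with $A$ countable, and suppose that $\eta\nu$
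is AMS for every stationary $\eta$. Then $\nu$ has an AMS version. In
particular, every R-AMS channel with a countable input alphabet has one.
\end{proposition}

The construction uses a set on which adding a prefix creates no singularity.
Its existence is proved in \ref{appendix}.

\begin{lemma}\label{good}
If $A$ is countable, there is an event $\Gamma\subset A^{\mathbb N}$ such
that $\eta(\Gamma)=1$ and $(w\eta)|_\Gamma\ll\eta$ for every stationary
source $\eta$ and every finite word $w$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{version}]
Fix $b\in B$ and let $\tau(x)=\inf\{t\ge0:T^tx\in\Gamma\}$. If
$\tau(x)=t<\infty$, the channel $\tilde\nu$ outputs $t$ copies of $b$
followed by a sample of $\nu(T^tx,\cdot)$. Otherwise it acts as $\nu$. It
agrees with $\nu$ on $\Gamma$, so it is a version of $\nu$.

Let $\mu T^{-k}=\eta$ be stationary. Then $\tau\le k$ $\mu$-a.e., so $\mu$ is
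the sum of the measures $\lambda_t=\mu|_{\{\tau=t\}}$, $0\le t\le k$. The
measure $\lambda_tT^{-t}$ is carried by $\Gamma$, and by (\ref{prefix})
\[
\lambda_tT^{-t}\le\mu T^{-t}\le\sum_{|w|=k-t}w\eta .
\]
So $\lambda_tT^{-t}\ll\eta$ by Lemma \ref{good}, and
$(\lambda_t\tilde\nu)T^{-t}=(\lambda_tT^{-t})\nu\ll\eta\nu$. Hence each
$\lambda_t\tilde\nu$ is AMS, and so is their sum $\mu\tilde\nu$. Apply
Proposition \ref{eventually}.
\end{proof}

\begin{proposition}\label{noversion}
There is a quasi-stationary channel with input alphabet $[0,1]$ that has no
AMS version.
\end{proposition}

This example and those of Section \ref{cascades} are designed for one i.i.d.\
source. The next lemma takes care of all other sources.

\begin{lemma}\label{local}
Let $\beta$ be an i.i.d.\ source. Fix a countable field generating the
events, and let $U$ be the set of sequences whose orbit visits each $F$ of
this field with limiting frequency $\beta(F)$. Then $U$ is invariant and
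$\beta(U)=1$. Suppose that $\beta\nu$ is stationary and that $\nu$ sends
every $x\notin U$ to one constant sequence $c$. Then $\nu$ is
quasi-stationary. If $\beta$ is the law of fair bits, $\nu$ is also AMS.
\end{lemma}

\begin{proof}
Invariance is clear, and $\beta(U)=1$ because $\beta$ is ergodic. Let $\eta$
be stationary. Integrating the averages of $1_F$ over $U$ gives
$\eta(F\cap U)=\eta(U)\beta(F)$ on the field, so $\eta|_U=\eta(U)\beta$.
Hence $\eta\nu=\eta(U)\,\beta\nu+\eta|_{U^c}\times\delta_c$ is stationary.

Now let $\beta$ be the law of fair bits, and let $\mu T^{-k}=\eta$. Then
$(\mu|_U)T^{-k}=\eta|_U\le\beta$, so $\mu|_U\le2^k\beta$ by (\ref{prefix}),
and $(\mu|_U)\nu\ll\beta\nu$. The remaining part $(\mu|_{U^c})\nu$ is mapped
by $T^k$ to the stationary measure $\eta|_{U^c}\times\delta_c$. So $\mu\nu$
is AMS, and Proposition \ref{eventually} applies.
\end{proof}

For fair bits the field is taken to be that of the cylinder sets, so $U$ is
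the set of normal sequences.

\begin{proof}[Proof of Proposition \ref{noversion}]
Let $\beta$ be i.i.d.\ uniform on $[0,1]$, and let $B=[0,1]^{\mathbb N}$.
Given $x\in U$, the channel draws independent uniform $x_{-1},x_{-2},\ldots$
and outputs the letters $y_n=(x_{n-i})_{i\ge0}$. Off $U$ it outputs a fixed
constant sequence. The hookup $\beta\nu$ is stationary, so $\nu$ is
quasi-stationary by Lemma \ref{local}.

Let $\tilde\nu$ be a version. By Fubini's theorem there is $a\in[0,1]$ such
that the eventually stationary source $a\beta$ is carried by the part of $U$
where $\tilde\nu=\nu$. Put $m=(a\beta)\tilde\nu$, and let $F_i$ be the event
that coordinate $i$ of the letter $y_0$ equals $a$. Then $m(T^{-n}F_i)$ is
$1$ if $n=i$ and $0$ otherwise. If $m$ were AMS, $\overline m$ would give
mass $0$ to every $F_i$ and mass $1$ to their union, which is impossible.
\end{proof}

\section{Cascades of Channels}\label{cascades}

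Stationary channels are closed under cascading with no further hypothesis.
For the other three classes, a memory condition on the second channel is
enough. Two examples then show that closure fails without it.

\begin{proposition}[$*$]\label{cascadeS}
If $\nu$ and $\nu'$ are stationary, so is $\nu\nu'$.
\end{proposition}

\begin{proof}
Fix a stationary source $\eta$ and an event $H$. The output law of $\eta\nu$
is stationary. Hence, for $\eta$-a.e.\ $x$, we have
$\nu'(y,T^{-1}H)=\nu'(Ty,H)$ for $\nu(x,\cdot)$-a.e.\ $y$. Since the
$\sigma$-fields are countably generated, we also have
$\nu(x,\cdot)T^{-1}=\nu(Tx,\cdot)$ for $\eta$-a.e.\ $x$. For such $x$,
\[
\nu\nu'(x,T^{-1}H)=\int\nu'(Ty,H)\,\nu(x,dy)=\nu\nu'(Tx,H).\qedhere
\]
\end{proof}

\begin{proposition}[$*$]\label{cascade}
Let $[A,\nu,B]$ and $[B,\nu',C]$ be channels.
\begin{enumerate}
\item[(a)] If both are AMS and $\eps_j(\nu')\to0$, then $\nu\nu'$ is AMS.
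\item[(b)] If both are quasi-stationary (respectively R-AMS) and
$\eps_0(\nu')=0$, then $\nu\nu'$ is quasi-stationary (respectively R-AMS).
\end{enumerate}
\end{proposition}

The idea is to generate the Markov chain $X\to Y\to Z$ from $(Y,Z)$, by
drawing $X$ given $Y$. This operation almost commutes with the shift.

\begin{lemma}[$*$]\label{key}
Let $(X,Y)$ be stationary and, given $(X,Y)$, let $Z$ have law
$\nu'(Y,\cdot)$. Write $P$ for the law of $(X,Y,Z)$, $q$ for the law of
$(Y,Z)$, and $\rho(y,dx)$ for the conditional law of $X$ given $Y=y$. For a
law $q'$ of pairs $(y,z)$, put $Kq'=\rho(y,dx)\,q'(dy,dz)$, so that $P=Kq$.
Then, for all $n,j\ge0$ and every event $O$,
\[
\big|P(T^{-(n+j)}O)-K(qT^{-n})(T^{-j}O)\big|\le2\eps_j(\nu').
\]
\end{lemma}

\begin{proof}
Both terms have the form
\[
\mathbb E\,\nu'\big(Y,\{z:(T^jV,T^{n+j}Y,T^{n+j}z)\in O\}\big).
\]
In the first, $V=T^nX$. In the second, $V$ is drawn from $\rho(T^nY,\cdot)$
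given $Y$. Replace the first argument $Y$ of $\nu'$ by $s^nT^nY$. This
changes each term by at most $\eps_j(\nu')$, and turns the integrand into a
fixed function of $(V,T^nY)$. By stationarity, that pair has the law of
$(X,Y)$ in both cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cascade}]
Define a channel $[A\times B,\nu^+,C]$ by $\nu^+((x,y),\cdot)=\nu'(y,\cdot)$.
It has the same $\eps_j$ as $\nu'$. The hookup $\mu(\nu\nu')$ is a marginal
of $(\mu\nu)\nu^+$, and marginals inherit stationarity, recurrence and the
AMS property. So it suffices to show that $\nu^+$ lies in the class in
question. By Propositions \ref{inclusions} and \ref{fading}, only stationary
inputs $(X,Y)$ need be considered. Use the notation of Lemma \ref{key}.

(a) Fix $O$ and $j$, and let $h(y,z)=\rho(y,\{x:(x,y,z)\in T^{-j}O\})$. Then
\[
K(qT^{-n})(T^{-j}O)=\int h\circ T^n\,dq .
\]
The law $q$ is AMS and $h$ is a uniform limit of simple functions, so the
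Ces\`aro means of these numbers converge to
$\int h\,d\overline q=K\overline q\,(T^{-j}O)$. By Lemma \ref{key}, the upper
and lower limits of the Ces\`aro means of $P(T^{-n}O)$ differ by at most
$4\eps_j(\nu')$. Letting $j\to\infty$ shows that $P$ is AMS.

(b) With $j=0$, Lemma \ref{key} reads $PT^{-n}=K(qT^{-n})$. If $q$ is
stationary, so is $P$. If $q$ is R-AMS, the computation in (a) gives
$\overline P=K\overline q$. Then $q\ll\overline q$ gives
$P=Kq\ll\overline P$, as in (\ref{dom}), and $P$ is R-AMS by Lemma
\ref{basic}(c).
\end{proof}

\begin{corollary}[$*$]\label{main}
Among channels with $\eps_j\to0$, the inclusions (\ref{chain}) hold, and the
stationary and AMS classes are closed under cascading. Among channels with
$\eps_0=0$, and so among all two-sided channels, the inclusions (\ref{chain})
hold and all four classes are closed under cascading.
\end{corollary}

\begin{proof}
By Propositions \ref{inclusions}, \ref{fading}, \ref{cascadeS} and
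\ref{cascade}, it remains to check that cascades keep the memory conditions.
The function $\varphi(y)=\nu'(y,T^{-(n+2j)}H)$ is within $\eps_j(\nu')$ of
$\varphi(s^{n+j}T^{n+j}y)$, which is a $[0,1]$-valued function of $T^{n+j}y$.
If $T^nx=T^nx'$, the integrals of the latter against $\nu(x,\cdot)$ and
$\nu(x',\cdot)$ differ by at most $\eps_j(\nu)$. Hence
$\eps_{2j}(\nu\nu')\le\eps_j(\nu)+2\eps_j(\nu')$.
\end{proof}

In the two examples below, $\beta$ is the law of fair bits and $U$ is the set
of normal sequences. The first channel commutes with the shift at every
input, so it lies in all four classes by Corollary \ref{main}. The second
channel outputs $000\ldots$ off $U$ and has a stationary hookup with $\beta$.
So it is quasi-stationary, R-AMS and AMS, by Lemma \ref{local} and
Proposition \ref{inclusions}.

\begin{proposition}\label{notR}
There are binary channels $\nu$ and $\nu'$, both quasi-stationary, R-AMS and
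AMS, with $\eps_0(\nu)=\eps_1(\nu')=0$, whose cascade is neither R-AMS nor
quasi-stationary.
\end{proposition}

\begin{proof}
Let $\nu$ send $x$ to $Tx$. Let $\nu'$ send $y\in U$ to $\xi y$, where $\xi$
is a fresh fair bit. Then $\beta\nu'$ is the law of $(Y_n,Y_{n-1})_{n\ge0}$
for a two-sided sequence $Y$ of fair bits, so it is stationary. Also
$\eps_1(\nu')=0$, because $U$ is invariant and $T^{n+1}(\xi y)=T^ny$.

If $X$ has law $\beta$, the cascade outputs $Z=\xi X_1X_2\ldots$ almost
surely. The event $\{X_0\ne Z_0\}$ has probability $1/2$, and almost surely
the orbit never returns to it. So the hookup is not recurrent.
\end{proof}

Thus $\eps_0(\nu')=0$ cannot be weakened to $\eps_1(\nu')=0$ in Proposition
\ref{cascade}(b). Replacing the unit delay by a heavy-tailed one destroys the
AMS property as well.

\begin{proposition}\label{notcascade}
There are channels $\nu$ and $\nu'$ with finite alphabets, both
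quasi-stationary, R-AMS and AMS, and a stationary source $\mu$, such that
$\mu(\nu\nu')$ is not AMS.
\end{proposition}

\begin{proof}
For $y\in U$ and $n\ge0$, let $r_n<\infty$ be the number of consecutive zeros
of $y$ starting at position $n$, and put $\ell_n=n-4^{r_n}$. The channel
$\nu'$ extends $y$ to negative times by fresh fair bits and outputs
\[
z_n=y_{\ell_n},\qquad n\ge0 .
\]
Under $\beta$, the pair $(y_n,z_n)$ is a fixed function of the $n$-th shift
of a two-sided sequence of fair bits. So $\beta\nu'$ is stationary.

Take $\mu=\beta\nu'$, the law of a source $X=(Y,Z)$ with alphabet
$\{0,1\}^2$, and let $\nu$ send $(y,z)$ to $y$. The output $Z'$ of the
cascade is computed from the same $Y$ as $Z$, but with an independent set of
bits at negative times. Now $Z_n\ne Z'_n$ requires $\ell_n<0$, so
\begin{equation}\label{rare}
\Pr(Z_n\ne Z'_n)\le\Pr(4^{r_0}>n)\longrightarrow0 .
\end{equation}

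For $i\ge1$, let $d_i$ be the integer with $2i\le2^{d_i}<4i$. Since
$d_i\le2i+1$, the events $\{r_{i^2}\ge d_i\}$ depend on disjoint blocks of
$Y$. Their probabilities exceed $1/(4i)$, so by the second Borel--Cantelli
lemma infinitely many of them occur almost surely. On the $i$-th event,
$\ell_{i^2}\le-3i^2$. Hence $(\ell_n)$ almost surely takes infinitely many
distinct negative values. Given $Y$, the two sets of fresh bits disagree at
these positions independently, each with probability $1/2$. Therefore
$Z_n\ne Z'_n$ infinitely often, almost surely.

Let $m=\mu(\nu\nu')$ be the law of $(X,Z')$, and let $F=\{Z_0\ne Z'_0\}$. If
$m$ were AMS, (\ref{rare}) would give $\overline m(F)=0$. This contradicts
Lemma \ref{basic}(b).
\end{proof}

In both examples each channel receives a stationary input, so passing to
other versions changes nothing. They contradict Propositions 9, 11 and 12 of
\cite{Simon}. In the proof of the first of these, the step attributed to
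Fubini's theorem confuses two integration variables: the argument $y$ of the
kernel is integrated against $P_{XY}$ before the exchange and against $P_Y$
after it. The other two propositions are derived from that one.

\appendix
\section{Proof of Lemma \ref{good}}\label{appendix}

For a finite word $v$, let $[v]$ be the set of sequences that begin with $v$,
and put
\[
f(v\mid x)=\limsup_{n\to\infty}\frac1n\sum_{i<n}1_{[v]}(T^ix).
\]
This is unchanged when $x$ is shifted. With the convention $0/0=0$, let
$\Gamma$ be the set of $x$ such that
\begin{equation}\label{ratio}
\liminf_{n\to\infty}\frac{f(x_0\ldots x_n\mid x)}{f(x_k\ldots x_n\mid x)}>0
\qquad\text{for every }k\ge1 .
\end{equation}
It is measurable because $A$ is countable.

First let $\eta$ be stationary and ergodic. Fix a word $w$ of length $k\ge1$;
the empty word needs no argument. The measure $E\mapsto\eta(wE)$ is at most
$\eta$, so it has a density $g_w$ with respect to $\eta$. By Birkhoff's
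theorem, $\eta$-a.e.\ $u$ satisfies $f(v\mid wu)=f(v\mid u)=\eta[v]$ for all
words $v$. For such $u$, the ratio in (\ref{ratio}) at $x=wu$ is
\[
\frac{\eta[wu_0\ldots u_{n-k}]}{\eta[u_0\ldots u_{n-k}]}
=\mathbb E_\eta(g_w\mid u_0,\ldots,u_{n-k})\qquad\eta\text{-a.e.}
\]
By the martingale convergence theorem, it tends to $g_w(u)$ for $\eta$-a.e.\
$u$. Let $E_w$ be the set of $u$ for which the lower limit in (\ref{ratio}),
at $x=wu$ and $k=|w|$, is zero. Then $E_w=\{g_w=0\}$ up to an $\eta$-null
set.

Consequently $\eta(wE_w)=\int_{E_w}g_w\,d\eta=0$. The complement of $\Gamma$
is the countable union of the sets $wE_w$, so $\eta(\Gamma)=1$. If
$\eta(N)=0$, then
\[
\int1_N(wu)\,g_w(u)\,\eta(du)=\eta(N\cap[w])=0 .
\]
Since $g_w(u)>0$ for $\eta$-a.e.\ $u$ with $wu\in\Gamma$, it follows that
$(w\eta)(N\cap\Gamma)=0$.

By the ergodic decomposition theorem \cite{Gray09}, every stationary source
on a standard alphabet is a mixture of stationary ergodic sources. The set
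$\Gamma$ does not depend on the source, and a null set of a mixture is null
for almost every component. So both conclusions hold for every stationary
$\eta$. \qed

\end{document}
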